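# No Need to Ask Everyone: Optimal Multi-Distribution Learning for Every Symmetric Coherent Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-distribution learning, in which a learner draws examples on demand from $k$ groups and outputs one classifier, judged by a risk measure of its $k$ group errors. For a class of VC dimension $d$, the optimal sample complexity is known at two extremes: $\Theta(d/\varepsilon^2)$ for the average error and $\tilde\Theta((d+k)/\varepsilon^2)$ for the worst error. However, many applications use objectives in between, such as conditional value-at-risk (CVaR), weighted Gini functions and divergence balls, and have too many groups to estimate each one. We determine the sample complexity for every symmetric coherent risk measure, up to logarithmic factors and a constant factor in the accuracy. If $\varphi(s)$ is the largest weight that the measure can place on $s$ groups, the answer is

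$$\frac1{\varepsilon^2}\Big(d+\max_{s:\,\varphi(s)\ge\varepsilon}\frac{k\min\{s,d\}}{s}\,\varphi(s)^2\Big).$$

For CVaR at level $\alpha$, this is $(d+\min\{k,d/\alpha\})/\varepsilon^2$. Replacing $\min\{s,d\}$ by $d$ gives the optimal rate for non-adaptive learners, and the optimal worst-case rate for proper learners.

## 1 Introduction

A single model often has to serve many populations, and a small average error does not ensure that it serves each of them well. Multi-distribution learning (Haghtalab et al., 2022) formalizes this requirement. It includes collaborative learning (Blum et al., 2017), agnostic federated learning (Mohri et al., 2019) and group distributionally robust optimization (Sagawa et al., 2020). The learner chooses the group that each example comes from, and its cost is the total number of examples.

Existing optimal algorithms minimize the error of the worst group, so they must inspect every group. Many applications have ***a very large number of groups and a milder objective***. Consider a keyboard model trained across millions of devices. Its designer may want a low average error on the worst-served tenth of the devices, or may weight the devices by the rank of their errors (Williamson & Menon, 2019; Pillutla et al., 2024). Collecting $1/\varepsilon^2$ examples from each device is impractical, and it is unclear whether these objectives require it. This leads to the following question:

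***How many examples does it take to learn under a given risk measure of the group errors?***

The closest works are those of Zhang et al. (2024), Peng (2024) and Soma et al. (2022). The first two settle the worst-group objective for VC classes. Soma et al. treat general weight sets, including CVaR and rank weights, for convex losses. Their upper bounds grow linearly with $k$, and their lower bound concerns the worst-group objective. To our knowledge, the optimal rate between the two extremes was open, even for CVaR. Determining it involves three challenges.

**① Evaluating every hypothesis with few examples per group.** Empirical group errors are noisy, and sorting them turns the noise into bias. Removing the bias by estimating every sampled group accurately gives a rate of $\varepsilon^{-4}$. We instead sample many groups coarsely and few groups finely, and add up the increments between lower confidence bounds. With high probability, a group outside the tail contributes exactly zero. This gives the optimal dependence on the size of the tail.

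**② Reusing examples under constrained weights.** Tails with fewer than $d$ groups call for adaptive reweighting. The cost of this depends on the largest weight that each group ever receives. We bound the sum of these weights for mirror ascent over an arbitrary convex set, using a short chaining argument.

**③ Handling all tail sizes together.** A general risk measure involves tails of all sizes, with coefficients that depend on the classifier. We treat each large tail as an extra group whose errors are already known. One game then handles both the large and the small tails.

Our contributions are as follows:

- **Uniform estimation of tail risks.** A single non-adaptive sample of size $m$ estimates the CVaR of every hypothesis at every level $\alpha$, with error $\tilde O(\sqrt{d/(\alpha m)})$ regardless of $k$ (Theorem 1).
- **Upper bounds.** We give a proper non-adaptive learner (Theorem 2), an $\tilde O((d+k)/\varepsilon^2)$ bound for every convex weight set (Theorem 3), and a learner with the rate stated in the abstract (Theorem 4).
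- **Matching lower bounds.** The adaptive and non-adaptive rates are optimal for every symmetric coherent risk and every class of VC dimension $d\ge2$. For some classes, proper learners cannot beat the non-adaptive rate (Theorem 5).

### 1.1 Related Work

**Multi-distribution learning.** Haghtalab et al. (2022) obtained the worst-group rate $\tilde O((\log|\mathcal H|+k)/\varepsilon^2)$ for finite classes, and Awasthi et al. (2023) asked for its VC analogue. Zhang et al. (2024) proved that analogue, and Peng (2024) proved it up to a factor $(k/\varepsilon)^{o(1)}$. Zhang et al. also showed that proper learning can require $\Omega(dk/\varepsilon^2)$ examples. Nguyen et al. (2024) improve worst-group rates under a sparsity assumption on the instance. We make no assumption on the distributions.

**Risk-sensitive learning.** Rates for CVaR, rank-weighted and divergence-based objectives are known when the risk measure is applied to losses that are observed exactly (Khim et al., 2020; Levy et al., 2020; Duchi & Namkoong, 2021). In our problem, each input to the risk measure is itself an unknown expectation.

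**Nested expectations.** For nonsmooth nested objectives with $d$ parameters, Hu et al. (2020) give a bound of order $d/\varepsilon^4$ for sample average approximation. Multilevel Monte Carlo (Giles, 2008) estimates a single nested risk at cost $\tilde O(\varepsilon^{-2})$ under regularity conditions (Giles & Haji-Ali, 2019). Our estimator uses multilevel telescoping. It also passes one-sided estimates through a monotone Lipschitz function, as Sim et al. (2021) and Verma et al. (2024) do to bound weighted Gini regret.

## 2 Problem Setting

**Multi-distribution learning.** Let $\mathcal H$ be a class of binary classifiers with VC dimension $d\ge1$. We take it to be countable to avoid measurability issues. There are $k$ unknown distributions $\mathcal D_1,\dots,\mathcal D_k$ over labeled examples. Write $L_i(h)=\Pr_{(x,y)\sim\mathcal D_i}[h(x)\ne y]$ and $L(h)=(L_1(h),\dots,L_k(h))$.

In each step, the learner names a group and receives an independent example from it. It finally outputs a possibly randomized classifier $\pi$, whose errors $L(\pi)$ are averaged over its randomness. A learner is *proper* if it outputs a member of $\mathcal H$. It is *non-adaptive* if it names all the groups, possibly at random, before seeing any example.

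**Risk measure.** Let $\Delta_k$ be the probability simplex. Let $\mathcal Q\subseteq\Delta_k$ be nonempty, closed, convex and invariant under permutations of the coordinates. Define

$$\mathrm R(v)=\max_{q\in\mathcal Q}\langle q,v\rangle.$$

These functions are the symmetric coherent risk measures on $k$ groups. Each is monotone and satisfies $\mathrm R(a\mathbf 1+bv)=a+b\,\mathrm R(v)$ for $b\ge0$.

**Performance measure.** Let $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm R(L(h))$. The sample complexity $m^\star(\varepsilon)$ is the least $m$ such that some learner using at most $m$ examples achieves

$$\mathrm R(L(\pi))\le \mathrm{OPT}+\varepsilon \tag{1}$$

with probability at least $3/4$, for all $\mathcal D_1,\dots,\mathcal D_k$.

## 3 Risk Measures Between the Average and the Worst Group

Let $v_{(1)}\ge\dots\ge v_{(k)}$ be the sorted coordinates of $v$. The following are the standard examples.

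- **Tail averages.** Let $C_s(v)=\frac1s\sum_{i\le s}v_{(i)}$. This is CVaR at level $\alpha=s/k$. The cases $s=1$ and $s=k$ are the maximum and the average.
- **Weighted Gini functions** (Weymark, 1981). These are $\sum_iw_iv_{(i)}$, where $w\in\Delta_k$ is non-increasing.
- **Divergence balls.** Here $\mathcal Q$ is an $f$-divergence ball around the uniform weights.

**Profile of a risk measure.** Our rates depend on $\mathcal Q$ only through the non-decreasing function

$$\varphi(s)=\max_{q\in\mathcal Q}\sum_{i\le s}q_i,\qquad s\in[k].$$

For $\varepsilon\in(0,1]$, let $S_\varepsilon=\{s:\varphi(s)\ge\varepsilon\}$, which always contains $k$. Define

$$\Gamma(\varepsilon)=d+\max_{s\in S_\varepsilon}\frac{k\min\{s,d\}}{s}\varphi(s)^2,\qquad \Gamma^\circ(\varepsilon)=\max_{s\in S_\varepsilon}\frac{kd}{s}\varphi(s)^2.$$

Both are at least $d$. The next lemma reduces $\mathrm R$ to tail averages. Part (a) is the finite form of Kusuoka's (2001) representation, and the proof is in Appendix B.

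**Lemma 1.** *There is a compact set $\Lambda\subseteq\Delta_k$ with the following properties.*

*(a) $\mathrm R(v)=\max_{\lambda\in\Lambda}\sum_s\lambda_sC_s(v)$ for all $v$.*

*(b) $\sum_{r\le s}\lambda_r\le\varphi(s)$ for all $\lambda\in\Lambda$ and $s\in[k]$.*

*(c) $\sum_{s\notin S_\varepsilon}\lambda_s\le\varepsilon$ and $\sum_{s\in S_\varepsilon}\lambda_s/\varphi(s)\le\ln(e/\varepsilon)$ for all $\lambda\in\Lambda$.*

*(d) $\mathrm R(v)\ge\varphi(s)C_s(v)$ for all $v\ge0$ and $s\in[k]$.*

**Table 1.** The two complexity measures up to constant factors, for $\varepsilon\le1/2$. Dividing by $\varepsilon^2$ gives the sample complexities up to logarithmic factors, with constants that may depend on $p$.

| Risk measure | $\Gamma(\varepsilon)$: all learners | $\Gamma^\circ(\varepsilon)$: non-adaptive |
|---|---|---|
| Average | $d$ | $d$ |
| Worst group | $d+k$ | $dk$ |
| CVaR at level $\alpha$ | $d+\min\{k,d/\alpha\}$ | $d/\alpha$ |
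| $\chi^2$ ball $k\sum_iq_i^2\le\rho$, with $1\le\rho\le k$ | $d+\min\{k,\rho d\}$ | $\rho d$ |
| Gini, $w_i\propto\rho^{i-1}$, with $0<\rho\le1-1/k$ | $d+k\min\{1,(1-\rho)d\}$ | $(1-\rho)dk$ |
| Gini, $\varphi(s)=(s/k)^{1/p}$, with $1\le p\le2$ | $d$ | $d$ |
| Gini, $\varphi(s)=(s/k)^{1/p}$, with $p>2$ | $d+d\min\{k/d,\varepsilon^{-p}\}^{1-2/p}$ | $d\min\{k,\varepsilon^{-p}\}^{1-2/p}$ |

**Remark 1.** For CVaR, the behavior changes when the tail contains $d$ groups. If $\alpha k\le d$, the problem is as hard as the worst-group problem. If $\alpha k\ge d$, a proper non-adaptive learner is optimal and the rate does not depend on $k$.

## 4 Algorithms for Multi-Distribution Learning

We begin with non-adaptive sampling, which contains the main estimation idea. We then solve a game over an arbitrary convex set of weights, and finally combine the two methods.

### 4.1 Non-adaptive Sampling

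The first algorithm estimates all tail averages through the formula $C_s(v)=\min_\tau\{\tau+\frac1s\sum_i(v_i-\tau)_+\}$ of Rockafellar & Uryasev (2000).

**TAIL-EST: Multilevel estimation of tail averages**

1. **Input:** an integer $J\ge1$ and $\delta\in(0,1/2]$. Let $\nu$ be the least positive integer with
$$\nu\ge4J^2\big[(d+2)\ln(4J\nu4^J+1)+\ln(8J/\delta)\big].\tag{2}$$
For $\ell=0,\dots,J$, set $r_\ell=2^{-\ell}$, $b_\ell=2J4^\ell$ and $n_\ell=\nu4^{J-\ell}$.
2. For $\ell=1,\dots,J$, collect $n_\ell$ independent *blocks*. Each consists of $b_\ell$ fresh examples from one uniformly random group.
3. Within a block, let $U_i(h)$ be the error of $h$ on the first $b_i$ examples, minus $3r_i$. For a block of level $\ell$ and $\tau\in[0,1]$, put
$$Z_\ell(h,\tau)=\min\Big\{6r_\ell,\ \big(U_\ell(h)-\max\{U_{\ell-1}(h),\tau\}\big)_+\Big\}.$$
Let $\bar Z_\ell(h,\tau)$ be its average over the blocks of level $\ell$.
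4. For $s\in[k]$, let $j(s)$ be the largest integer with $4^{j(s)}\le4^Js/k$. Return
$$\hat C_s(h)=\min_{\tau\in[0,1]}\Big\{\tau+\frac ks\sum_{1\le\ell\le j(s)}\bar Z_\ell(h,\tau)\Big\}.$$

The choice $\tau=1$ shows that $\hat C_s(h)\in[0,1]$. Most blocks are too small for $U_\ell(h)$ to be a lower bound for all $h$ at once. The analysis needs it to be one only for each fixed $h$.

**Theorem 1.** *TAIL-EST uses $O\big(d\,4^J(J+\ln(d/\delta))^5\big)$ examples. With probability at least $1-\delta$,*

$$|\hat C_s(h)-C_s(L(h))|\le36\cdot2^{-J}\sqrt{k/s}\qquad\text{for all }h\in\mathcal H,\ s\in[k].$$

**Proof outline.** With high probability the lower confidence bounds increase with $\ell$, so the increments telescope. At the optimal threshold, essentially only an $s/k$ fraction of the blocks contribute, which bounds the estimate from above. At every threshold, the other blocks contribute nonnegative amounts, which bounds it from below. Complete proofs of all theorems are in Appendix A.

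For $A\ge1$, let $J(A,\varepsilon)$ be the least integer with $2^J\ge36\sqrt A\ln(e/\varepsilon)/\varepsilon$. The learner **MDL-Proper** runs TAIL-EST with $J(\Gamma^\circ(\varepsilon)/d,\varepsilon)$. It returns a hypothesis $\hat h\in\mathcal H$ minimizing $\max_{\lambda\in\Lambda}\sum_s\lambda_s\hat C_s(h)$. A minimizer exists because the estimates depend on $h$ only through finitely many labels.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2]$. MDL-Proper is proper and non-adaptive, and it uses*

$$O\Big(\frac{\Gamma^\circ(\varepsilon)}{\varepsilon^2}\ln^7\frac{\Gamma^\circ(\varepsilon)}{\varepsilon\delta}\Big)$$

*examples. With probability at least $1-\delta$, $\mathrm R(L(\hat h))\le\mathrm{OPT}+4\varepsilon$.*

**Proof outline.** Each tail size $s\in S_\varepsilon$ is estimated with error proportional to $1/\varphi(s)$. Lemma 1(c) sums these errors. Both theorems remain valid if $d$ is only an upper bound on the VC dimension.

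### 4.2 Arbitrary Convex Sets of Weights

Let $n\ge\max\{k,2\}$, let $\mathcal P\subseteq\Delta_n$ be nonempty, closed and convex, and let $\kappa\in(0,1]$. Consider payoff vectors $g(h)\in[0,1]^n$ with $g_i(h)=\kappa L_i(h)$ for $i\le k$. The other coordinates are known functions of $h$ that take finitely many values. Write

$$g(\pi)=\mathbb E_{h\sim\pi}g(h),\qquad f(p)=\inf_{h\in\mathcal H}\langle p,g(h)\rangle,\qquad V=\max_{p\in\mathcal P}f(p).$$

Let $\Pi(\tilde p)=\arg\min_{p\in\mathcal P}\mathrm{KL}(p\|\tilde p)$.

The next algorithm adds a projection to the scheme of Zhang et al. (2024), which computes best responses on reused examples and updates weights with fresh ones. Reducing its cost to $\sum_i\max_tp_{t,i}$, and comparing iterates in KL divergence, are also their ideas. Their analysis is for the full simplex.

**MDL-Game: Mirror ascent with reused examples**

1. **Input:** $0<\gamma\le\kappa/2$. Let $T=2^K$ be the least power of two that is at least $\ln n/\gamma^2$. Let $A_0=(d+k)\kappa^2/\gamma^2$ and $B=\lceil c_0A_0\ln(2A_0)\rceil$, for a large absolute constant $c_0$. Set $p_1=\Pi(\mathbf 1/n)$ and give each group an empty pool.
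2. For $t=1,\dots,T$:
   - Extend pool $i$, if necessary, to $\lfloor Bp_{t,i}\rfloor$ examples.
   - Let $M_i(h,a)$ count the mistakes of $h$ on the first $a$ examples of pool $i$. Choose $h_t\in\mathcal H$ minimizing
$$\hat F(p_t,h)=\frac\kappa B\sum_{i\le k}M_i(h,\lfloor Bp_{t,i}\rfloor)+\sum_{i>k}p_{t,i}g_i(h).$$
   - With probability $\kappa^2$, draw a fresh example $(x_i,y_i)$ from each group and set $\hat g_{t,i}=\mathbf 1[h_t(x_i)\ne y_i]/\kappa$. Otherwise set $\hat g_{t,i}=0$ for $i\le k$. For $i>k$, set $\hat g_{t,i}=g_i(h_t)$.
   - Set $p_{t+1}=\Pi(\tilde p)$, where $\tilde p_i\propto p_{t,i}e^{\gamma\hat g_{t,i}}$.
3. Return the uniform mixture $\pi$ of $h_1,\dots,h_T$.

**Theorem 3.** *MDL-Game satisfies*

$$\mathbb E\max_{p\in\mathcal P}\langle p,g(\pi)\rangle\le V+6\gamma,\qquad \mathbb E\sum_i\max_{t\le T}p_{t,i}\le7K^2\ln n+4.$$

*Its expected number of examples is at most*

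$$m_0=B(7K^2\ln n+4)+Tk\kappa^2=O\Big(\frac{(d+k)\kappa^2}{\gamma^2}\ln^4\frac{d+n}{\gamma}\Big).$$

**Proof outline.** The divergence of later iterates from $p_a$ grows at a rate controlled by the suboptimality of $p_a$. The regret bound shows that these rates sum to $O(\ln n)$. Chaining in the style of the Rademacher–Menshov inequality, applied to $\sqrt{p_t}$, then bounds the coordinatewise maxima.

Taking $n=k$ and $\kappa=1$ gives the rate $\tilde O((d+k)/\varepsilon^2)$ for every convex weight set, symmetric or not.

### 4.3 Every Symmetric Coherent Risk Measure

We now use TAIL-EST for tails with more than $d$ groups and MDL-Game for the rest.

**MDL-Sym: Learning under a symmetric coherent risk**

1. **Input:** $\varepsilon,\delta\in(0,1/2]$. Set $\bar d=\min\{d,k\}$ and $\kappa=\varphi(\bar d)$. If $\kappa<\varepsilon$, return the output of MDL-Proper.
2. Run TAIL-EST with $J(\Gamma(\varepsilon)/d,\varepsilon)$ and confidence parameter $\delta/3$. Set
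$$g(h)=\big(\kappa L(h),\ (\hat C_s(h))_{s>\bar d},\ 0\big).$$
3. Let $\mathcal P$ be the convex hull of the vectors
$$\Big(\frac1{2\kappa}\sum_{s\le\bar d}\frac{\lambda_s}{s}\mathbf 1_{E_s},\ \ \tfrac12(\lambda_s)_{s>\bar d},\ \ z\Big).$$
Here $\lambda\in\Lambda$, each $E_s\subseteq[k]$ has size $s$, and $z$ makes the coordinates sum to one.
4. Run MDL-Game independently $N=\lceil\log_2(3/\delta)\rceil$ times with $\gamma=\varepsilon/96$. Stop any run that would exceed $8m_0$ examples, and let it return an arbitrary hypothesis.
5. Choose among the $N$ outputs using MDL-Proper on fresh examples, with parameters $\varepsilon$ and $\delta/3$.

Lemma 1(b) ensures that $z\ge0$ in Step 3.

**Theorem 4.** *MDL-Sym uses*

$$O\Big(\frac{\Gamma(\varepsilon)}{\varepsilon^2}\ln^8\frac{\Gamma(\varepsilon)}{\varepsilon\delta}\Big)$$

*examples. With probability at least $1-\delta$, its output satisfies $\mathrm R(L(\pi))\le\mathrm{OPT}+7\varepsilon$.*

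**Proof outline.** Up to scaling and an error of $\varepsilon$, the objective of the game equals the risk for a single hypothesis. For a mixture, it bounds the risk from above, because tail averages are convex. The small tails have total coefficient at most $\varphi(\bar d)$, which reduces the cost of the game by a factor $\varphi(\bar d)^2$.

## 5 Lower Bounds

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold for every $\mathcal Q$ as in Section 2, every $d\ge2$ and every $\varepsilon\le1/80$. Consider learners that use at most $m$ examples and achieve (1) with probability at least $3/4$ on all instances.*

*(i) For every class of VC dimension $d$, $m\ge c\,\Gamma(80\varepsilon)/\varepsilon^2$.*

*(ii) For every such class, non-adaptive learners need $m\ge c\,\Gamma^\circ(80\varepsilon)/\varepsilon^2$.*

*(iii) For some such class, proper learners need $m\ge c\,\Gamma^\circ(80\varepsilon)/\varepsilon^2$.*

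**Proof outline.** For (i), we hide about $\min\{s,d\}$ labels in about $s$ groups. These groups differ from the others by a bias of order $\varepsilon/\varphi(s)$. Finding a group that carries a given label takes about $(k/s)\varphi(s)^2/\varepsilon^2$ examples, and a constant fraction of the labels must be found. For (ii), we place a hard $d$-dimensional problem on the least sampled groups. For (iii), we make every hypothesis but one slightly worse on its own random set of groups.

Theorems 4 and 5 together give our main result:

$$\Omega\Big(\frac{\Gamma(80\varepsilon)}{\varepsilon^2}\Big)\le m^\star(\varepsilon)\le\tilde O\Big(\frac{\Gamma(\varepsilon/7)}{\varepsilon^2}\Big).$$

The hidden factor is polylogarithmic in the bound itself, so it adds no separate dependence on $k$.

## 6 Conclusion

We determined the sample complexity of multi-distribution learning for all symmetric coherent risk measures, up to logarithmic factors and a constant factor in the accuracy. The answer depends only on how much weight the measure can place on $s$ groups. Tails with more than $d$ groups are handled optimally by one non-adaptive sample, while smaller tails benefit from adaptive sampling and randomized prediction. Natural next steps are to find the exact logarithmic factors, to design oracle-efficient algorithms with these rates, and to treat objectives such as power means, which do not commute with adding a constant.

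## A Sample Complexity Analysis

We use two known results, along with Sauer's bound that $\mathcal H$ has at most $(a+1)^d$ labelings of $a$ points.

**Lemma 2** (Relative VC deviations; Theorem 5.1 of Boucheron et al., 2005). *Let $\mathcal A$ be a class of events with growth function $G$, and let $P_n$ be the empirical measure of $n$ independent draws from $P$. Put $\xi=2\sqrt{(\ln G(2n)+\ln(8/\delta))/n}$. With probability at least $1-\delta$, every $E\in\mathcal A$ satisfies*

$$P(E)-P_n(E)\le\xi\sqrt{P(E)}\quad\text{and}\quad P_n(E)-P(E)\le\xi\sqrt{P_n(E)}.$$

*In particular, $|\sqrt{P_n(E)}-\sqrt{P(E)}|\le\xi$.*

**Lemma 3** (Csiszár, 1975). *Let $\mathcal P\subseteq\Delta_n$ be closed and convex, and suppose $\mathrm{KL}(p\|\tilde p)<\infty$ for some $p\in\mathcal P$. Then $\mathrm{KL}(u\|\Pi(\tilde p))\le\mathrm{KL}(u\|\tilde p)$ for all $u\in\mathcal P$.*

### A.1 Proof of Theorem 1

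The algorithm uses $\sum_{\ell=1}^Jn_\ell b_\ell=2J^2\nu4^J$ examples. Inequality (2) has a solution $\nu=O(J^2d(J+\ln(d/\delta)))$, which gives the stated count.

**Step 1: Uniform deviations.** Fix $\ell$. Consider the events $\{Z_\ell(h,\tau)>u\}$ on blocks, indexed by $h\in\mathcal H$, $\tau\in[0,1]$ and $u\in[0,6r_\ell)$. Such an event holds exactly when

$$U_\ell(h)-U_{\ell-1}(h)>u\quad\text{and}\quad U_\ell(h)>u+\tau.$$

Any $2n_\ell$ blocks contain $4J\nu4^J$ examples. Once the labels of $h$ on them are fixed, each of the two conditions produces at most $2n_\ell+1$ patterns. Hence $G(2n_\ell)\le(4J\nu4^J+1)^{d+2}$.

Apply Lemma 2 with confidence parameter $\delta/J$. By (2), its deviation is at most $\xi_\ell=2^{\ell-J}/J$. The mean of $Z_\ell/(6r_\ell)$ is the average over $u$ of the probabilities of these events, under both the true and the empirical measure. The triangle inequality in $L_2(du)$ therefore gives

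$$\Bigg|\sqrt{\frac{\bar Z_\ell(h,\tau)}{6r_\ell}}-\sqrt{\frac{\mathbb EZ_\ell(h,\tau)}{6r_\ell}}\Bigg|\le\xi_\ell\qquad\text{for all }\ell,h,\tau,\tag{3}$$

with probability at least $1-\delta$. We show that (3) implies the claim.

Fix $h$ and $s$, and drop $h$ from the notation. Put $\alpha=s/k$, $\eta=2^{-J}/\sqrt\alpha$ and $j=j(s)$, so that $2^j\le1/\eta<2^{j+1}$. If $j\le0$, then $\eta>1/2$ and the claim is trivial. Otherwise,

$$\eta\le\tfrac12,\qquad r_j<2\eta,\qquad \xi_\ell\le\sqrt\alpha\ \ (\ell\le j),\qquad r_\ell\xi_\ell\sqrt\alpha=\alpha\eta/J.$$

Let $S$ be a set of $s$ groups with the largest errors, and let $\tau^\star=\min_{i\in S}L_i$.

**Step 2: Means.** To compute expectations, couple all levels using one uniform group $I$ and one sequence of $b_J$ examples from it. Call the sequence *good* if its empirical error on the first $b_\ell$ examples is within $r_\ell$ of $L_I$ for all $\ell\le J$. This is automatic for $\ell=0$. By Hoeffding's inequality, given $I$, the sequence fails to be good with probability at most

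$$\zeta:=2Je^{-4J}\le4^{-J}=\alpha\eta^2.$$

On a good sequence, $L_I-4r_\ell\le U_\ell\le L_I-2r_\ell$. Thus $U_0<0$ and $0\le U_\ell-U_{\ell-1}\le6r_\ell$, which gives

$$Z_\ell(\tau)=(U_\ell-\tau)_+-(U_{\ell-1}-\tau)_+,\qquad \sum_{\ell=1}^jZ_\ell(\tau)=(U_j-\tau)_+.$$

On every sequence, $0\le\sum_\ell Z_\ell(\tau)\le6$. Let $\mu_\ell(\tau)=\mathbb E[Z_\ell(\tau)\mathbf 1[I\in S]]$, and note that $\mu_\ell(\tau)\le6r_\ell\alpha$. Averaging over $I\in S$ yields

$$\tau+\frac1\alpha\sum_{\ell=1}^j\mu_\ell(\tau)\ge C_s(L)-4r_j-\zeta\quad\text{for all }\tau\in[0,1],\tag{4}$$

$$\tau^\star+\frac1\alpha\sum_{\ell=1}^j\mu_\ell(\tau^\star)\le C_s(L)+6\zeta.\tag{5}$$

If $I\notin S$ and the sequence is good, then $U_\ell\le L_I\le\tau^\star$, so $Z_\ell(\tau^\star)=0$. Therefore

$$\mathbb EZ_\ell(\tau^\star)\le\mu_\ell(\tau^\star)+6r_\ell\zeta.\tag{6}$$

**Step 3: The two bounds.** Since $Z_\ell\ge0$, we have $\mathbb EZ_\ell(\tau)\ge\mu_\ell(\tau)$. Combine (3) with the inequality $(\sqrt a-\xi)_+^2\ge a-2\xi\sqrt a$, taking $a=\mu_\ell(\tau)/(6r_\ell)\le\alpha$. This gives

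$$\bar Z_\ell(\tau)\ge\mu_\ell(\tau)-12\alpha\eta/J\qquad\text{for all }\tau.$$

By (4), $\hat C_s\ge C_s(L)-4r_j-\zeta-12\eta\ge C_s(L)-21\eta$.

For $a,\zeta\le\alpha$ and $\xi\le\sqrt\alpha$, we have $(\sqrt{a+\zeta}+\xi)^2\le a+\zeta+4\xi\sqrt\alpha$. Hence, for $\ell\le j$, (3) and (6) give

$$\bar Z_\ell(\tau^\star)\le\mu_\ell(\tau^\star)+6r_\ell\zeta+24\alpha\eta/J.$$

By (5), $\hat C_s\le C_s(L)+6\zeta+6\zeta/\alpha+24\eta\le C_s(L)+36\eta$. ∎

### A.2 Proof of Theorem 2

Let $A=\Gamma^\circ(\varepsilon)/d$. For $s\in S_\varepsilon$, we have $\sqrt{k/s}\le\sqrt A/\varphi(s)$. On the event of Theorem 1, the choice of $J$ gives

$$|\hat C_s(h)-C_s(L(h))|\le\frac{\varepsilon}{\varphi(s)\ln(e/\varepsilon)}\qquad\text{for all }h.\tag{7}$$

For $s\notin S_\varepsilon$, the error is at most one. By Lemma 1(a) and (c), the estimated objective is within $2\varepsilon$ of $\mathrm R(L(h))$ for every $h$. Its minimizer thus has excess risk at most $4\varepsilon$. The sample bound follows from Theorem 1 and $d\,4^J=O(\Gamma^\circ(\varepsilon)\ln^2(e/\varepsilon)/\varepsilon^2)$. ∎

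### A.3 Proof of Theorem 3

Regard each pool as a prefix of an infinite i.i.d. sequence drawn in advance. Let $\mathcal F_t$ be generated by these sequences and by the fresh randomness of the rounds before $t$. Write $g_t=g(h_t)$. Then

$$\mathbb E[\hat g_t\mid\mathcal F_t]=g_t,\qquad\mathbb E[\hat g_{t,i}^2\mid\mathcal F_t]\le1,\qquad0\le\gamma\hat g_{t,i}\le1.$$

We also have $\ln n\le\gamma^2T\le2\ln n$.

**Step 1: Best responses.** Let $\mathcal E=\sup_{p\in\Delta_n,\,h}|\hat F(p,h)-\langle p,g(h)\rangle|$. For nonnegative integers $a=(a_1,\dots,a_k)$ with sum at most $B$, let

$$Y_a=\sup_h\Big|\sum_{i\le k}\big(M_i(h,a_i)-a_iL_i(h)\big)\Big|.$$

Accounting for the rounding, $\mathcal E\le(\kappa/B)(k+\max_aY_a)$.

Symmetrization, Massart's lemma and Sauer's bound give $\mathbb EY_a\le2\sqrt{2B\ln(2(B+1)^d)}$. By bounded differences, $Y_a-\mathbb EY_a$ is sub-Gaussian with variance proxy $B/4$. There are at most $(B+1)^k$ vectors $a$, so

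$$\mathbb E\mathcal E=O\Bigg(\frac{\kappa k}{B}+\kappa\sqrt{\frac{(d+k)\ln(B+1)}{B}}\Bigg).$$

For large enough $c_0$, this is at most $\gamma$. By the choice of $h_t$,

$$\langle p_t,g_t\rangle\le f(p_t)+2\mathcal E.\tag{8}$$

**Step 2: Accuracy.** Lemma 3 gives $\mathrm{KL}(u\|p_1)\le\ln n$ for all $u\in\mathcal P$. Together with $e^x\le1+x+x^2$ on $[0,1]$, it also gives

$$\mathrm{KL}(u\|p_{t+1})-\mathrm{KL}(u\|p_t)\le\gamma\langle p_t-u,\hat g_t\rangle+\gamma^2\sum_ip_{t,i}\hat g_{t,i}^2.\tag{9}$$

In particular, all these divergences are bounded. Sum (9), maximize over $u$, take expectations and use (8):

$$\mathbb E\max_{u\in\mathcal P}\sum_t\langle u,\hat g_t\rangle\le T(V+2\gamma)+\frac{\ln n}\gamma+\gamma T.$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb E[e^{\gamma(g_{t,i}-\hat g_{t,i})}\mid\mathcal F_t]\le e^{\gamma^2/2}$. Consequently,

$$\mathbb E\max_i\sum_t(g_{t,i}-\hat g_{t,i})\le\frac{\ln n}\gamma+\frac{\gamma T}2.$$

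Adding the last two displays and dividing by $T$ proves $\mathbb E\max_{u\in\mathcal P}\langle u,g(\pi)\rangle\le V+6\gamma$.

**Step 3: Distances between iterates.** Let $u\in\mathcal P$ be $\mathcal F_t$-measurable. By (8), (9) and $\langle u,g_t\rangle\ge f(u)$,

$$\mathbb E[\mathrm{KL}(u\|p_{t+1})-\mathrm{KL}(u\|p_t)]\le\gamma\,\mathbb E[f(p_t)-f(u)]+3\gamma^2.\tag{10}$$

Define $\omega_a=\gamma\,\mathbb E[V-f(p_a)]+3\gamma^2\ge0$. Summing (10) with $u$ a maximizer of $f$ gives

$$\sum_{a=1}^T\omega_a\le\ln n+6\gamma^2T\le13\ln n.\tag{11}$$

Next take $u=p_a$, sum (10) over $a\le t<b$, and use $f(p_t)\le V$. Squared Hellinger distance is at most KL divergence, so

$$\mathbb E\|\sqrt{p_a}-\sqrt{p_b}\|_2^2\le\mathbb E\,\mathrm{KL}(p_a\|p_b)\le(b-a)\,\omega_a\qquad(1\le a\le b\le T).\tag{12}$$

**Step 4: Chaining.** For $t\ge1$, let $y_t=\sqrt{p_{\min\{t,T\}}}$, with square roots taken coordinatewise. Define

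$$y^{(j)}_t=2^{-j}\sum_{a=t}^{t+2^j-1}y_a,\qquad W_{j,i}^2=2^{-j}\sum_{a\ge1}(y_{a,i}-y_{a+2^j,i})^2.$$

Terms with $a\ge T$ vanish. By (11) and (12), $\mathbb E\sum_iW_{j,i}^2\le13\ln n$ for every $j$. Moreover,

$$y^{(j)}_t-y^{(j+1)}_t=2^{-j-1}\sum_{a=t}^{t+2^j-1}(y_a-y_{a+2^j}).$$

By Cauchy–Schwarz, coordinate $i$ of this vector is at most $W_{j,i}/2$ in absolute value, whatever the value of $t$. Telescope from $j=0$ to $K$, and apply Cauchy–Schwarz to $y_t^{(K)}$:

$$\max_{t\le T}y_{t,i}\le\frac12\sum_{j=0}^{K-1}W_{j,i}+\Big(\frac1T\sum_{a=1}^{2T}y_{a,i}^2\Big)^{1/2}.$$

The squares of the last term sum over $i$ to $2$. Minkowski's inequality now gives

$$\Big(\mathbb E\sum_i\max_{t\le T}p_{t,i}\Big)^{1/2}\le\frac K2\sqrt{13\ln n}+\sqrt2,$$

and squaring proves the second claim.

The pools contain at most $B\sum_i\max_tp_{t,i}$ examples. The expected number of fresh examples is $Tk\kappa^2$. This proves the sample bound. ∎

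### A.4 Proof of Theorem 4

Write $\Gamma=\Gamma(\varepsilon)$. If $\kappa<\varepsilon$, then $\bar d=d$ and every $s\in S_\varepsilon$ exceeds $d$. Hence $\Gamma^\circ(\varepsilon)\le\Gamma$, and Theorem 2 applies.

Assume $\kappa\ge\varepsilon$. Every $s\ge\bar d$ then lies in $S_\varepsilon$, so

$$(d+k)\kappa^2\le\Gamma,\qquad k\le\Gamma/\varepsilon^2,\qquad\frac ks\varphi(s)^2\le\frac\Gamma d\quad(s>\bar d).\tag{13}$$

As in Appendix A.2, with probability at least $1-\delta/3$, inequality (7) holds for all $s>\bar d$. Fix an outcome of TAIL-EST for which it does.

**The game approximates the risk.** For a mixture $\pi$ of hypotheses, define

$$\tilde{\mathrm R}(\pi)=2\max_{p\in\mathcal P}\langle p,g(\pi)\rangle=\max_{\lambda\in\Lambda}\Big[\sum_{s\le\bar d}\lambda_sC_s(L(\pi))+\sum_{s>\bar d}\lambda_s\,\mathbb E_{h\sim\pi}\hat C_s(h)\Big].$$

By (7) and Lemma 1(c), replacing $\hat C_s(h)$ by $C_s(L(h))$ changes the bracket by at most $\varepsilon$. By convexity, $\mathbb E_{h\sim\pi}C_s(L(h))\ge C_s(L(\pi))$, with equality for a single hypothesis. Therefore

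$$\mathrm R(L(\pi))\le\tilde{\mathrm R}(\pi)+\varepsilon,\qquad2V\le\inf_{h\in\mathcal H}\tilde{\mathrm R}(h)\le\mathrm{OPT}+\varepsilon.$$

**One run.** Consider a run without the stopping rule. The variable $\tilde{\mathrm R}(\pi)-2V$ is nonnegative, since $\langle p,g(\pi)\rangle\ge f(p)$ for all $p$. By Theorem 3, its mean is at most $12\gamma=\varepsilon/8$. Markov's inequality shows that it exceeds $\varepsilon$ with probability at most $1/8$. Likewise, the run uses more than $8m_0$ examples with probability at most $1/8$.

Each run in Step 4 thus has risk at most $\mathrm{OPT}+3\varepsilon$ with probability at least $3/4$. All $N$ runs fail with probability at most $4^{-N}\le\delta/3$.

**Selection.** Append an independent uniform index $t\in[T]$ to each new example. A mixture of $h_1,\dots,h_T$ then becomes the deterministic classifier $(x,t)\mapsto h_t(x)$, with the same group errors. The $N$ candidates form a class of VC dimension at most $d'=\lceil\log_2N\rceil$, and the value of $\Gamma^\circ(\varepsilon)$ for dimension $d'$ is at most $d'\Gamma$. By Theorem 2, selection adds at most $4\varepsilon$ to the risk, except with probability $\delta/3$.

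**Sample size.** Let $\Xi=\ln(\Gamma/(\varepsilon\delta))$. Step 2 uses $O(\Gamma\Xi^7/\varepsilon^2)$ examples. By (13) and $n\le2k$, Step 4 uses $O(\Gamma\Xi^5/\varepsilon^2)$. Step 5 uses $O(\Gamma\Xi^8/\varepsilon^2)$. ∎

### A.5 Proof of Theorem 5

Fix $s\in S_{80\varepsilon}$. Put $\beta=20\varepsilon/\varphi(s)\le1/4$ and $b=\lfloor k/s\rfloor\ge k/(2s)$.

**The construction for (i) and (ii).** Let $x_0,x_1,\dots,x_D$ be shattered by $\mathcal H$, where $1\le D\le d-1$ is chosen below. Let $P_j^\emptyset$ put mass $1/4$ on each of $(x_j,0)$ and $(x_j,1)$, and mass $1/2$ on $(x_0,0)$. For $\theta\in\{0,1\}$, obtain $P_j^\theta$ by moving mass $\beta$ from $(x_0,0)$ to $(x_j,\theta)$. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(P_j^\emptyset\|P_j^\theta)\le\frac{\beta^2}{1/4+\beta}+\frac{\beta^2}{1/2-\beta}\le8\beta^2.$$

Draw independent uniform bits $\theta_1,\dots,\theta_D$. Each group will be a mixture of the distributions $P_j^\emptyset$ and $P_j^{\theta_j}$. A hypothesis with $h(x_0)=0$ and $h(x_j)=\theta_j$ has error $1/4$ on all of them, so $\mathrm{OPT}\le1/4$.

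Let $e_j$ be the probability that the output classifier predicts $1-\theta_j$ at $x_j$, and let $\bar e=\frac1D\sum_je_j$. The output has error at least $1/4$ on $P_j^\emptyset$ and at least $1/4+\beta e_j$ on $P_j^{\theta_j}$. Since $\bar e\le1$,

$$\mathbb E\bar e\ge2/5\quad\Longrightarrow\quad\Pr[\bar e>1/10]\ge1/3.\tag{14}$$

**Part (ii), and the term $d/\varepsilon^2$ in (i).** Take $D=d-1$. Suppose there is a set $S$ of $s$ groups from which the learner draws at most $ms/k$ examples in expectation, on every instance. For a non-adaptive learner, such a set exists for every $s$. For an arbitrary learner, it exists when $s=k$.

Give the groups in $S$ the distribution $\frac1D\sum_jP_j^{\theta_j}$, and give the others $P_1^\emptyset$. The excess risk is at least $\beta\bar e\,\varphi(s)=20\varepsilon\bar e$.

Fix $j$ and the other bits. Consider the reference instance in which the component $P_j^{\theta_j}$ is replaced by $P_j^\emptyset$. There the output is independent of $\theta_j$, so $e_j$ has mean $1/2$. By convexity, each example from $S$ contributes at most $8\beta^2/D$ to the divergence of the reference instance from the true one. The chain rule and Pinsker's inequality give

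$$\mathbb Ee_j\ge\frac12-2\beta\sqrt{\frac{ms}{kD}}.$$

If $m\le kD/(400s\beta^2)$, then (14) shows that the learner fails with probability at least $1/3$. Hence

$$m=\Omega\Big(\frac{kd\,\varphi(s)^2}{s\,\varepsilon^2}\Big).$$

Maximizing over $s$ proves (ii). Taking $s=k$ gives $m=\Omega(d/\varepsilon^2)$ for all learners.

**Part (i).** Take $D=\min\{d-1,s\}$ and $t=\lfloor s/D\rfloor$, so that $s/2\le Dt\le s$. Arrange $Dtb\le k$ groups into $D$ clusters, each consisting of $b$ cells of $t$ groups. In cluster $j$, an independent uniformly random cell $c_j$ has distribution $P_j^{\theta_j}$, and the other cells have $P_j^\emptyset$. Any remaining groups have $P_1^\emptyset$. By monotonicity and Lemma 1(d), the excess risk is at least

$$\beta\,\varphi(s)\,\frac{t\sum_je_j}{s}\ge10\varepsilon\bar e.$$

Fix $j$ and the parameters of the other clusters. Modify the learner so that it stops, with a fixed output, just before its number of examples from cluster $j$ would exceed $20m/D$. Let $\tilde e_j$ be the analogue of $e_j$ for this modified learner.

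Let $\mathbb P_\emptyset$ be the law of its transcript when all of cluster $j$ has distribution $P_j^\emptyset$. Let $\mathbb P_{c,\theta}$ be the law when $(c_j,\theta_j)=(c,\theta)$. If $N_c$ counts the examples from cell $c$ of this cluster, the chain rule gives

$$\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_{c,\theta})\le8\beta^2\,\mathbb E_\emptyset N_c,\qquad\sum_c\mathbb E_\emptyset N_c\le20m/D.$$

By the inequalities of Pinsker and Jensen,

$$\mathbb E\tilde e_j\ge\frac12-2\beta\sqrt{\frac{20m}{Db}}.$$

We have $e_j=\tilde e_j$ unless the original learner takes more than $20m/D$ examples from cluster $j$. In any execution, this happens for at most $D/20$ clusters. Thus, if $m\le Db/(32000\beta^2)$,

$$\mathbb E\bar e\ge\frac12-\frac1{20}-\frac1{20}=\frac25.$$

By (14), the learner then fails with probability at least $1/3$. Since $Db\ge k\min\{s,d\}/(4s)$, we conclude that

$$m=\Omega\Big(\frac{k\min\{s,d\}\,\varphi(s)^2}{s\,\varepsilon^2}\Big).$$

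Maximizing over $s$ and combining with $m=\Omega(d/\varepsilon^2)$ proves (i).

**Part (iii).** This extends the proper-learning lower bound of Zhang et al. (2024). Let $H=2^d$, and let $\mathcal H$ consist of the coordinate functions $h_a(x)=x_a$ on $\{0,1\}^H$. Its VC dimension is $d$. All labels are zero.

Form $b$ disjoint cells of $s$ groups, and draw independent uniform cells $c(1),\dots,c(H)$. In every group the coordinates of $x$ are independent. Coordinate $a$ has mean $1/2+\beta$ in the groups of cell $c(a)$, and mean $1/2$ elsewhere. Let $\mathbb P_0$ be the law of the transcript, averaged over the cells. Define $\mathbb P_a$ in the same way, but with the bias of coordinate $a$ removed.

Under $\mathbb P_a$, hypothesis $h_a$ has risk $1/2$, and every other hypothesis has risk $1/2+20\varepsilon$. A successful proper learner therefore has $\mathbb P_a[\hat h=h_a]\ge3/4$.

Under $\mathbb P_a$, the transcript is independent of $c(a)$, so that cell receives at most $m/b$ examples in expectation. Joint convexity and the chain rule give $\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le8\beta^2m/b$. Fano's inequality yields

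$$\frac{8\beta^2m}{b}\ge\frac34\ln H-\ln2\ge\frac d4\ln2.$$

Thus $m=\Omega(kd\,\varphi(s)^2/(s\varepsilon^2))$. Maximizing over $s$ proves (iii). ∎

## B Auxiliary Observations

**Proof of Lemma 1.** Let $\mathcal W$ be the set of non-increasing vectors in $\mathcal Q$. By symmetry and the rearrangement inequality,

$$\mathrm R(v)=\max_{w\in\mathcal W}\sum_iw_iv_{(i)},\qquad\varphi(s)=\max_{w\in\mathcal W}\sum_{i\le s}w_i.$$

For $w\in\mathcal W$, put $w_{k+1}=0$ and $\lambda_s=s(w_s-w_{s+1})\ge0$. Let $\Lambda$ be the set of these vectors. Summation by parts gives

$$\sum_iw_iv_{(i)}=\sum_s\lambda_sC_s(v),\qquad F_s:=\sum_{r\le s}\lambda_r=\sum_{i\le s}w_i-sw_{s+1}.$$

This proves (a) and (b), and shows that $F_k=1$.

The complement of $S_\varepsilon$ is an initial segment of $[k]$, so (b) gives the first bound in (c). For $s\in S_\varepsilon$, we have $\varphi(s)\ge\max\{\varepsilon,F_s\}$. With $F_0=0$, it follows that

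$$\sum_{s\in S_\varepsilon}\frac{\lambda_s}{\varphi(s)}\le\sum_s\int_{F_{s-1}}^{F_s}\frac{du}{\max\{\varepsilon,u\}}=\ln(e/\varepsilon).$$

For (d), take $w\in\mathcal W$ attaining $\varphi(s)$. Chebyshev's sum inequality gives $\sum_{i\le s}w_iv_{(i)}\ge\varphi(s)C_s(v)$, and the remaining terms are nonnegative. ∎

**The entries of Table 1.**

- For CVaR, $\varphi(s)=\min\{1,s/(\alpha k)\}$, and both maxima are attained at $s=\alpha k$. This includes the first two rows.
- For the $\chi^2$ ball, Cauchy–Schwarz gives $\varphi(s)\le\min\{1,\sqrt{\rho s/k}\}$. Uniform weights on $\lceil k/\rho\rceil$ groups show that $\varphi(\lceil k/\rho\rceil)=1$.
- For geometric weights, $\varphi(s)=(1-\rho^s)/(1-\rho^k)=\Theta(\min\{1,(1-\rho)s\})$. Its value at $s=\lceil1/(1-\rho)\rceil$ is at least $1-1/e$.
- For $\varphi(s)=(s/k)^{1/p}$, we have $(k/s)\varphi(s)^2=(k/s)^{1-2/p}$. This is at most one when $p\le2$. When $p>2$, put $s_0=\lceil k\varepsilon^p\rceil$. The maximum in $\Gamma^\circ$ is attained at $s_0$, and the maximum in $\Gamma$ at $\max\{s_0,\min\{d,k\}\}$.

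## C Frequently Asked Questions

**Question 1.** Why do the upper and lower bounds evaluate $\Gamma$ at different multiples of $\varepsilon$?

**Answer.** The sample complexity itself can jump when $\varepsilon$ changes by a constant factor. Take $\mathrm R=(1-a)C_k+aC_1$ with $a$ small. At $\varepsilon=2a$, minimizing the average error suffices, at cost $O(d/a^2)$. At $\varepsilon=a/80$, Theorem 5 requires $\Omega(k)$ examples. Our bounds locate such jumps up to a constant factor. No jump occurs for the measures in Table 1.

**Question 2.** Do the upper bounds apply to other losses?

**Answer.** Yes. Suppose the losses lie in $[0,1]$ and the loss class has pseudo-dimension $d$. Append an independent uniform threshold to each example, and record whether the loss exceeds it. The resulting binary class has the same means and VC dimension $d$.

**Question 3.** Do the algorithms compete with the best mixture of hypotheses?

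**Answer.** MDL-Game with $\mathcal P=\mathcal Q$ and $\kappa=1$ does, because $V$ is at most the risk of any mixture. Theorems 2 and 4 use the standard benchmark of the best single hypothesis.

**Question 4.** Are the algorithms computationally efficient?

**Answer.** Our results concern sample complexity. With $n=k$, MDL-Game needs only empirical risk minimization and KL projections. The other two learners minimize estimated tail averages over $\mathcal H$, and we do not claim that this can be done efficiently for general classes.
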